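# Mixing Two t-Norms Can Make Guarded Fuzzy Datalog$^\exists$ Tower-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The language $t$-Datalog$^\exists$ of Lanzinger, Sferrazza, Wałęga, and Gottlob lets each existential rule combine truth degrees with its own $t$-norm. For weakly acyclic programs this leaves data complexity unchanged. The guarded fragments, whose chase can be infinite, were left open. We show that in these fragments fuzziness can have a non-elementary cost. We fix two continuous $t$-norms computable in polynomial time: the Łukasiewicz $t$-norm and an infinite ordinal sum of copies of the product. Over them, entailment is Tower-complete in combined complexity for guarded programs of arity at most two, and in data complexity for a weakly guarded program with six rules. Classically, both problems are in ExpTime. The upper bound covers all weakly frontier-guarded programs and arbitrary $t$-norms, provided that operations on degrees have unit cost and that models are witnessed whenever some $t$-norm is not left-continuous. It follows from a bound on the depth of optimal derivations which depends neither on the $t$-norms nor on the degrees.

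## 1 Introduction

Rule-based reasoners are increasingly applied to facts that carry a degree of confidence, such as the outputs of a classifier. For this setting Lanzinger, Sferrazza, Wałęga, and Gottlob [16] proposed $t$-Datalog$^\exists$, in which the conjunction of each existential rule is interpreted by a freely chosen $t$-norm. The freedom to mix $t$-norms distinguishes it from earlier languages built on a single one [15]. They proved that entailment for weakly acyclic programs has the same data complexity as in the classical case. They asked how to decide entailment when the chase is infinite, and at what cost, in particular for guarded [7] and warded [3] programs.

Neighbouring results do not settle this question. Many fuzzy description logics are undecidable [5], including $\mathcal{EL}$ under the Łukasiewicz $t$-norm [4]. Those proofs use constructors that $t$-Datalog$^\exists$ lacks, such as negation or $t$-norms in conclusions. Semiring provenance for Horn ontologies [6] combines annotations with one multiplication. Knuth's generalisation of Dijkstra's algorithm [13], which the truth-greedy chase of [16] closely resembles, handles many operations at once, but only finitely many atoms.

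We show that entailment is decidable for guarded and warded programs, and that for guarded programs it can be far harder than its classical counterpart. To illustrate the gap, consider the following program $\Pi(\odot_1,\odot_2)$, where $\odot_1$ and $\odot_2$ are $t$-norms:

$$
\begin{aligned}
\mathit{Node}(w)\odot_1 \mathit{Dir}(t)&\to\exists w'\,\mathit{Edge}(w,t,w'), &&(r_1)\\
\mathit{Edge}(w,t,w')&\to \mathit{Node}(w'), &&(r_2)\\
\mathit{Edge}(w,t,w')\odot_1\mathit{Val}(w,p)\odot_1\mathit{Down}(t,p,s)&\to\mathit{Val}(w',s), &&(r_3)\\
\mathit{Edge}(w,t,w')\odot_1\mathit{Val}(w',p)\odot_1\mathit{Up}(t,p,s)&\to\mathit{Val}(w,s), &&(r_4)\\
\mathit{Val}(w,p)\odot_1\mathit{Val}(w,q)\odot_1\mathit{Loc}_1(p,q,s)&\to\mathit{Val}(w,s), &&(r_5)\\
\mathit{Val}(w,p)\odot_2\mathit{Val}(w,q)\odot_2\mathit{Loc}_2(p,q,s)&\to\mathit{Val}(w,s). &&(r_6)
\end{aligned}
$$

The program builds a tree, moves degrees along its edges, and combines them at its nodes. It is weakly guarded, so its classical data complexity is in ExpTime [7]. Let $\odot_{\text{Ł}}$ be the Łukasiewicz $t$-norm. Let $\circledast$ be the $t$-norm that acts as a rescaled product on each of the intervals $[0,\frac12],[\frac12,\frac34],[\frac34,\frac78],\dots$ and as the minimum elsewhere. If the program uses only one of these two $t$-norms, its data complexity stays in ExpTime. The data complexity of $\Pi(\odot_{\text{Ł}},\circledast)$, however, is not bounded by any tower of exponentials of fixed height.

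Our main contributions are the following.

- We translate (Section 3) weakly frontier-guarded programs, which include guarded, weakly guarded, and warded programs, into monadic programs over an infinite tree. If some $t$-norm is not left-continuous, the translation and our upper bound refer to witnessed models.

- We prove (Section 4) that optimal degrees are reached at a depth given by an explicit tower of exponentials, whatever the $t$-norms and degrees are. A truth-greedy chase cut off at this depth decides entailment. With unit-cost operations on degrees, this places the problem in Tower.

- We prove (Section 5) that the bound is tight on Turing machines, with rational degrees written in binary. Over $\odot_{\text{Ł}}$ and $\circledast$, entailment is Tower-complete in combined complexity for guarded programs of arity at most two, and in data complexity for $\Pi(\odot_{\text{Ł}},\circledast)$.

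- We show (Section 6) that each of these two $t$-norms alone preserves the classical upper bounds for weakly frontier-guarded programs. We also show that, if degrees are arbitrary reals accessed by arithmetic and comparisons, then the minimum and the product already force a non-elementary number of operations.

## 2 Guarded Datalog$^\exists$ over $t$-norms

In this section we recall the language of [16] and the fragments that we study.

**$t$-norms.** A *$t$-norm* is a commutative, associative, and monotone operation $\odot$ on $[0,1]$ with identity $1$. It always satisfies $a\odot b\le\min\{a,b\}$. Examples are the minimum $\odot_{\min}$, the product $\odot_{\mathrm{prod}}$, and $a\odot_{\text{Ł}}b=\max\{0,a+b-1\}$. For $\ell\ge0$ and $\delta\in[0,1]$ let
$$\varphi_\ell(\delta)=1-2^{-\ell}+2^{-\ell-1}\delta .$$
The *dyadic product* $\circledast$ is given by
$$\varphi_\ell(\delta)\circledast\varphi_\ell(\delta')=\varphi_\ell(\delta\delta'),$$
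and by $a\circledast b=\min\{a,b\}$ if no $\varphi_\ell$ has both $a$ and $b$ in its range. It is an ordinal sum of copies of the product, and hence a continuous $t$-norm [12]. On rationals it is computable in polynomial time.

**Programs and datasets.** A *program* $\Pi$ is a finite set of constant-free rules $r$ of the form
$$A_1\odot_r\dots\odot_r A_m\to\exists\mathbf z\,H_r ,$$
where $m\ge1$, the $A_i$ and $H_r$ are atoms, and $\odot_r$ is a $t$-norm. The variables $\mathbf z$ occur in $H_r$ but not in the body. The other variables of $H_r$ occur in the body and form the *frontier*. A *fuzzy dataset* $\mathcal D$ assigns degrees in $(0,1]$ to finitely many atoms over constants.

**Semantics.** A fuzzy interpretation $\mathcal I$ assigns a degree in $[0,1]$ to each atom over constants and nulls. Bodies are evaluated with their $t$-norms, and $\exists$ as a supremum. We call $\mathcal I$ a *model* of $\Pi$ and $\mathcal D$ if $\mathcal I(A)\ge\mathcal D(A)$ wherever $\mathcal D$ is defined and, under each grounding of each rule, the degree of the head is at least that of the body. This is the case $K=1$ of [16].

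A model is *witnessed* [11] if the supremum in each ground head is attained. If all $t$-norms of $\Pi$ are left-continuous we consider all models, exactly as in [16]. Otherwise we consider witnessed models only.

Some such convention is needed for the chase to be sound. Let $\odot$ be the drastic $t$-norm, which returns $0$ unless an argument is $1$. From $A$ with degree $1$ and the rules $A\to\exists z\,R(z)$ and $R(x)\odot R(x)\to G$, the chase derives $G$ with degree $1$. Yet a model can give $R$ the degrees $1-1/n$ and $G$ the degree $0$. Our lower bounds use continuous $t$-norms, so the convention does not affect them.

**Guardedness.** The *affected* positions of $\Pi$ form the least set of predicate positions with two properties. It contains the head positions of existential variables. It also contains the head positions of each frontier variable whose body occurrences are all at affected positions. A body variable is *harmful* if all its body occurrences are at affected positions. Following [1, 7], a program is

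- *guarded* if in each rule some body atom contains all body variables,
- *weakly guarded* if in each rule some body atom contains all harmful variables,
- *weakly frontier-guarded* if in each rule some body atom contains all harmful frontier variables.

The last class contains the other two, as well as all warded programs [3]. It is closed under adding a rule $\phi\to\mathit{Goal}$, so it also covers Boolean conjunctive queries. Classical entailment for this class is 2ExpTime-complete, and ExpTime-complete in data complexity [2]. For guarded programs of bounded arity it is in ExpTime [7].

**Reasoning and complexity.** Given $\Pi$, $\mathcal D$, an atom $G$ over constants, and $c\in[0,1]$, the problem Entailment asks whether $\mathcal I(G)\ge c$ in every model $\mathcal I$. If so, we write $(\Pi,\mathcal D)\models_cG$.

In the *unit-cost model*, used in [16], storing a degree, comparing two degrees, and applying a $t$-norm each take one step. In the *bit model*, degrees are rationals written in binary and we count the steps of a Turing machine.

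Let $\exp_0(q)=q$, $\exp_{h+1}(q)=2^{\exp_h(q)}$, and $\mathrm{tower}(h)=\exp_h(1)$. The class Tower consists of the problems decidable in time $\mathrm{tower}(e(n))$ for an elementary function $e$. Completeness is with respect to elementary many-one reductions [18].

The next observation will let us write maxima in place of suprema.

**Proposition 1.** *Fix finitely many $t$-norms and finitely many degrees. Every non-empty set of values of terms built from them has a largest element.*

*Proof.* Otherwise there are terms $t_1,t_2,\dots$ with strictly increasing values. By Kruskal's theorem [14], every infinite sequence of terms over a finite signature has $i<j$ such that $t_i$ is homeomorphically embedded in $t_j$. That is, $t_i$ arises from $t_j$ by repeatedly replacing a subterm with one of its arguments. No such replacement decreases the value, which is a contradiction. ∎

## 3 Tree Programs

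Both of our bounds pass through a simple intermediate language, which is a fuzzy version of monadic Datalog with unary function symbols [8].

### 3.1 Derivations

**Definition 2.** A *tree program* consists of non-empty finite sets $P$ of *labels* and $\Delta$ of *directions*, and of finitely many rules of the following forms, where $p,q,s\in P$ and $\tau\in\Delta$:

- *local* rules $p(w)\to s(w)$ and $p(w)\odot q(w)\to s(w)$, for any $t$-norm $\odot$,
- *down* rules $p(w)\to s(w\tau)$,
- *up* rules $p(w\tau)\to s(w)$.

The variable $w$ ranges over the *nodes*, that is, over the words in $\Delta^*$.

A *derivation* of an atom $s(w)$ is a finite proof tree built from instances of the rules, whose leaves are atoms $p(\varepsilon)$ at the root node $\varepsilon$. Its *depth* is the greatest length of a node that it mentions. Its *value* on an input $\mathbf x\in[0,1]^P$ is obtained by giving each leaf $p(\varepsilon)$ the degree $\mathbf x_p$ and applying the $t$-norms of the rules.

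We let $\Phi(\mathbf x)_p$ be the largest value of a derivation of $p(\varepsilon)$, and $\Phi_d(\mathbf x)_p$ the largest value of such a derivation of depth at most $d$. These maxima exist by Proposition 1. The maps $\Phi_d$ are monotone and increase with $d$.

For $\mathbf y\in[0,1]^P$, let $\mathrm{down}_\tau(\mathbf y)_s$ be the maximum of $\mathbf y_p$ over the rules $p(w)\to s(w\tau)$, or $0$ if there is no such rule. We define $\mathrm{up}_\tau$ in the same way from the up rules.

**Lemma 3.** *The vector $\Phi_{d+1}(\mathbf x)$ is the least $\mathbf y$ such that*

*(a) $\mathbf y\ge\mathbf x$,*

*(b) $\mathbf y$ satisfies the local rules, and*

*(c) $\mathbf y\ge\mathrm{up}_\tau(\Phi_d(\mathrm{down}_\tau(\mathbf y)))$ for every $\tau\in\Delta$.*

*Proof.* The vector $\mathbf y=\Phi_{d+1}(\mathbf x)$ clearly satisfies (a) and (b). For (c), take a derivation of depth at most $d$ with a positive value on the input $\mathrm{down}_\tau(\mathbf y)$, and prefix all its nodes with $\tau$. Derive each leaf by a down rule from an optimal derivation of a root atom, and finish with an up rule. The result has depth at most $d+1$ and the same value.

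Now let $\mathbf y$ satisfy (a)–(c). We show by induction on size that each derivation of $s(\varepsilon)$ of depth at most $d+1$ has value at most $\mathbf y_s$. Leaves and local rules are covered by (a) and (b).

Suppose that the last rule is an up rule with premise $p(\tau)$. Remove the maximal proper subderivations of root atoms. Each of them is attached by a down rule in direction $\tau$, and the inductive assumption bounds its value. The remaining derivation of $p(\tau)$ lies in $\tau\Delta^*$, has depth at most $d$ relative to $\tau$, and has leaves bounded by $\mathrm{down}_\tau(\mathbf y)$. Its value is thus at most $\Phi_d(\mathrm{down}_\tau(\mathbf y))_p$, and (c) applies. ∎

### 3.2 From Existential Rules to Tree Programs

We split rule bodies along a tree decomposition, as is done in the classical setting [2, 10]. Since $t$-norms need not be idempotent, each body atom has to be counted exactly once.

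**Theorem 4.** *From a weakly frontier-guarded program $\Pi$, a fuzzy dataset $\mathcal D$, and an atom $G$, one can construct a tree program with a label $G$ and an input $\mathbf x$ such that, for all $c$,*
$$(\Pi,\mathcal D)\models_cG\quad\text{if and only if}\quad\Phi(\mathbf x)_G\ge c.$$
*The construction takes exponential time, and polynomial time for fixed $\Pi$. It uses only the $t$-norms of $\Pi$, the degrees of $\mathcal D$, and $0$.*

*Proof.* We may assume that $\Pi$ is non-empty. Let $C$ be the set of constants of $\mathcal D$ and $G$. Add as many new symbols, called *slots*, as the maximal arity in $\Pi$. A *name* is a slot or an element of $C$.

The labels are the atoms over names and the *pieces* $(r,B,\nu)$. Here $r\in\Pi$, $B$ is a non-empty set of occurrences of body atoms of $r$, and $\nu$ is a partial map from the variables of $B$ to names.

A direction is a pair $\tau=(r,\mu)$, where $\mu$ maps the variables of $H_r$ to names. We require that $\mu$ sends the existential variables to distinct slots which are not images of frontier variables, and we write $F_\tau$ for the set of these slots. There are enough slots to extend any map from the frontier to names to a direction.

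The tree program has five kinds of rules.

1. *Start.* A local rule derives $(r,\{A\},\nu)$ from the atom $\nu(A)$, if $\nu$ is total.
2. *Forget.* A local rule derives $(r,B,\nu')$ from $(r,B,\nu)$, if $\nu'\subseteq\nu$.
3. *Join.* A local rule derives $(r,B_1\cup B_2,\nu_1\cup\nu_2)$ from $(r,B_1,\nu_1)\odot_r(r,B_2,\nu_2)$. It is present if $B_1$ and $B_2$ are disjoint, and $\nu_1$ and $\nu_2$ are both defined and equal on each variable shared by $B_1$ and $B_2$.
4. *Copy.* A label that mentions no slot of $F_\tau$ is copied down and up in direction $\tau$.
5. *Fire.* For $\tau=(r,\mu)$, a down rule in direction $\tau$ derives $\mu(H_r)$ from $(r,\mathrm{body}(r),\nu)$, where $\nu$ is the restriction of $\mu$ to the frontier.

The input $\mathbf x$ agrees with $\mathcal D$ where $\mathcal D$ is defined, and is $0$ elsewhere. There are $(|C|+|\Pi|)^{O(|\Pi|)}$ labels, directions, and rules, which gives the time bounds.

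*Every model $\mathcal I$ has $\mathcal I(G)\ge\Phi(\mathbf x)_G$.* Let $\eta=0$ if $\mathcal I$ is witnessed, and let $\eta>0$ be arbitrary otherwise. We define maps $\sigma_w$ from names to domain elements. The map $\sigma_\varepsilon$ is the identity on $C$ and arbitrary on slots. For $\tau=(r,\mu)$, the map $\sigma_{w\tau}$ agrees with $\sigma_w$ outside $F_\tau$. On $F_\tau$ we choose it so that $\mathcal I(\sigma_{w\tau}\mu(H_r))$ is within $\eta$ of its supremum over all such choices.

The *$\eta$-value* of a derivation is computed like its value, except that each Fire rule replaces the current degree $v$ with $\max\{0,v-\eta\}$. Induction on derivations gives two bounds:

- a derivation of $A(w)$, for an atom $A$, has $\eta$-value at most $\mathcal I(\sigma_w(A))$;
- a derivation of $(r,B,\nu)(w)$ has $\eta$-value at most $\mathcal I(\rho(B))$, evaluated with $\odot_r$, for some grounding $\rho$ of $B$ that extends $\sigma_w\nu$.

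Start and Forget are immediate. For Join, the two groundings agree on shared variables, so we can take their union. For Copy, $\sigma_w$ and $\sigma_{w\tau}$ agree on the names involved. For Fire, we use that $\mathcal I$ satisfies $r$, together with the choice of $\sigma_{w\tau}$.

Hence $\mathcal I(G)$ is at least the $\eta$-value of an optimal derivation of $G(\varepsilon)$. If $\eta=0$ we are done. Otherwise the $t$-norms are left-continuous, so the $\eta$-value tends to the value as $\eta$ decreases to $0$.

*Some witnessed model $\mathcal I$ has $\mathcal I(G)=\Phi(\mathbf x)_G$.* Let $X(p,w)$ be the largest value of a derivation of $p(w)$, or $0$ if there is none. Then $X$ satisfies all rules of the tree program.

We define the maps $\sigma_w$ anew. The map $\sigma_\varepsilon$ fixes $C$ and sends the slots to distinct nulls. The map $\sigma_{w\tau}$ differs from $\sigma_w$ only in sending $F_\tau$ to distinct fresh nulls. Call the range of $\sigma_w$ the *bag* of $w$. Each element of a bag has a unique name, and the nodes whose bags contain it form a connected set. The bags of $w$ and $w\tau$ share exactly the elements with names outside $F_\tau$.

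Put $\mathcal I(\sigma_w(A))=X(A,w)$, and give degree $0$ to all other atoms. This is well defined, because the nodes whose bags contain all elements of a given atom form a connected set, along which the Copy rules apply. Clearly $\mathcal I$ is a model of $\mathcal D$ and $\mathcal I(G)=\Phi(\mathbf x)_G$. All suprema are attained by Proposition 1.

It remains to check the rules of $\Pi$. A simultaneous induction on derivations with positive value shows two facts. In a derived atom, slots occur only at affected positions. In a derived piece $(r,B,\nu)$, a variable that $\nu$ maps to a slot occurs in $B$ only at affected positions.

Let $\rho$ be a grounding of $r$ whose body has degree $v>0$. For each body atom $A$, choose a node $w_A$ whose bag contains the elements of $\rho(A)$. By the first fact, $\rho$ maps every variable that is not harmful into $C$. Since $\Pi$ is weakly frontier-guarded, some node $w$ has the whole image of the frontier in its bag.

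Take the smallest subtree containing $w$ and all $w_A$, and regard $w$ as its root. For a node $u$ of this subtree, let $B_u$ consist of the atoms $A$ such that $w_A$ is $u$ or a descendant of $u$. This set is non-empty. Let $\nu_u$ map a variable $y$ of $B_u$ to the name of $\rho(y)$, whenever $\rho(y)$ is in the bag of $u$. We claim that
$$X((r,B_u,\nu_u),u)\ge\mathcal I(\rho(B_u)).$$

We argue from the leaves towards $w$. The set $B_u$ is partitioned into the singletons $\{A\}$ with $w_A=u$ and the sets $B_{u'}$ for the children $u'$ of $u$. For a singleton we apply Start. For a child $u'$ we forget the variables whose images are not in the bag of $u$, and copy the resulting piece to $u$. By connectedness, this piece is defined on exactly those variables of $B_{u'}$ whose images are in the bag of $u$. Again by connectedness, each variable shared by two parts has its image in the bag of $u$. So the parts can be joined one after another, which proves the claim.

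At $w$, we forget all variables outside the frontier and extend the remaining map to a direction $\tau=(r,\mu)$. By Fire, $\mathcal I(\sigma_{w\tau}\mu(H_r))\ge v$. Since $\sigma_{w\tau}\mu$ agrees with $\rho$ on the frontier, $\mathcal I$ satisfies $r$. ∎

### 3.3 From Tree Programs to Existential Rules

**Lemma 5.** *Let $\odot_1,\odot_2$ be continuous $t$-norms. Consider a tree program whose local rules all have two premises and use $\odot_1$ or $\odot_2$, an input $\mathbf x$, and a label $g$. One can construct in polynomial time $\Pi$, $\mathcal D$, and $G$ such that $(\Pi,\mathcal D)\models_cG$ if and only if $\Phi(\mathbf x)_g\ge c$. Each degree in $\mathcal D$ is $1$ or an entry of $\mathbf x$. Moreover, one can ensure either of the following:*

*(i) $\Pi=\Pi(\odot_1,\odot_2)$, which is weakly guarded;*

*(ii) $\Pi$ is guarded, uses only $\odot_1$ and $\odot_2$, and has arity at most two.*

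*Proof.* For (i), the only harmful variables in $(r_1)$–$(r_6)$ are $w$ and $w'$, so the program is weakly guarded. We treat labels, directions, and $\varepsilon$ as constants. The dataset lists the directions and rules in $\mathit{Dir}$, $\mathit{Down}$, $\mathit{Up}$, $\mathit{Loc}_1$, and $\mathit{Loc}_2$, with degree $1$. It gives degree $1$ to $\mathit{Node}(\varepsilon)$, and degree $\mathbf x_p$ to $\mathit{Val}(\varepsilon,p)$ whenever $\mathbf x_p>0$. The goal is $G=\mathit{Val}(\varepsilon,g)$.

Treat the other nodes as nulls. Extend $\mathcal D$ by giving degree $1$ to all $\mathit{Node}(w)$ and $\mathit{Edge}(w,\tau,w\tau)$, the largest value of a derivation of $p(w)$ to $\mathit{Val}(w,p)$, and $0$ to all remaining atoms. This is a model in which $G$ has degree $\Phi(\mathbf x)_g$.

Conversely, take any model and any $\eta>0$. By $(r_1)$ and $(r_2)$ we can map nodes to elements so that the $\mathit{Node}$ and $\mathit{Edge}$ atoms at depth $d$ have degree at least $1-d\eta$. Following an optimal derivation of $g(\varepsilon)$ with $(r_3)$–$(r_6)$ gives a lower bound on the degree of $G$. By continuity, this bound tends to $\Phi(\mathbf x)_g$ as $\eta$ tends to $0$.

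For (ii), we use labels as unary predicates and keep the local rules. For each direction $\tau$ we add $\mathit{Node}(w)\to\exists w'E_\tau(w,w')$ and $E_\tau(w,w')\to\mathit{Node}(w')$. Down rules become $E_\tau(w,w')\odot_1p(w)\to s(w')$, and up rules become $E_\tau(w,w')\odot_1p(w')\to s(w)$. The same argument applies, with $p(w)$ in place of $\mathit{Val}(w,p)$. ∎

## 4 Bounding the Depth of the Chase

In the classical setting a branch of the chase can be cut when the type of a node repeats. A fuzzy type is a vector of degrees, and it need never repeat. We will cut a branch when a vector is dominated by an earlier one, and we will bound how long this can take. The argument uses only the following property.

For a degree $\theta$, write $\mathbf x\vee\theta$ for the vector with entries $\max\{\mathbf x_p,\theta\}$.

**Definition 6.** A map $f:[0,1]^P\to[0,1]^P$ is *greedy* if it is monotone and $f(\mathbf x\vee\theta)\le f(\mathbf x)\vee\theta$ for all $\mathbf x$ and $\theta$.

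Informally, outputs above $\theta$ depend only on inputs above $\theta$. Greedy maps are closed under composition, and $\mathrm{down}_\tau$ and $\mathrm{up}_\tau$ are greedy. So is $\Phi_d$. Indeed, if a derivation has value greater than $\theta$ on $\mathbf x\vee\theta$, then all its leaves exceed $\theta$, so it has the same value on $\mathbf x$.

We first show that an improvement at the root is caused by an improvement at a child, to a degree that is at least as high.

**Lemma 7.** *Let $d\ge1$ and $\Phi_{d+1}(\mathbf x)_p>\Phi_d(\mathbf x)_p$. There are $\tau\in\Delta$ and $p'\in P$ such that $\mathbf x'=\mathrm{down}_\tau(\Phi_d(\mathbf x))$ satisfies*
$$\Phi_d(\mathbf x')_{p'}>\Phi_{d-1}(\mathbf x')_{p'}\qquad\text{and}\qquad\Phi_d(\mathbf x')_{p'}\ge\Phi_{d+1}(\mathbf x)_p .$$

*Proof.* Let $\mathbf y=\Phi_d(\mathbf x)$. Let $\theta$ be the maximum of $\Phi_d(\mathrm{down}_\tau(\mathbf y))_{p'}$ over the pairs $(\tau,p')$ that satisfy the first inequality, or $0$ if there are none. For every $\tau$ we then have $\Phi_d(\mathrm{down}_\tau(\mathbf y))\le\Phi_{d-1}(\mathrm{down}_\tau(\mathbf y))\vee\theta$. Greediness and Lemma 3 give
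$$\mathrm{up}_\tau(\Phi_d(\mathrm{down}_\tau(\mathbf y\vee\theta)))\le\mathrm{up}_\tau(\Phi_{d-1}(\mathrm{down}_\tau(\mathbf y)))\vee\theta\le\mathbf y\vee\theta .$$
The vector $\mathbf y\vee\theta$ is at least $\mathbf x$. It satisfies the local rules, because $(a\vee\theta)\odot(b\vee\theta)\le(a\odot b)\vee\theta$. So $\Phi_{d+1}(\mathbf x)\le\mathbf y\vee\theta$ by Lemma 3. As $\Phi_{d+1}(\mathbf x)_p>\mathbf y_p$, we obtain $\theta\ge\Phi_{d+1}(\mathbf x)_p>0$. A pair attaining $\theta$ is as required. ∎

Iterating Lemma 7 produces a sequence of the following kind. A *run* of length $n$ consists of vectors $\mathbf x_0,\dots,\mathbf x_n$, greedy maps $f_0,\dots,f_{n-1}$ with $\mathbf x_{i+1}=f_i(\mathbf x_i)$, and *colours* $\gamma_0,\dots,\gamma_{n-1}$. We require that $f_j\le f_i$ pointwise whenever $i<j$ and $\gamma_i=\gamma_j$.

**Lemma 8.** *Let $k=|P|$. Every run with at most $q$ colours and of length $n\ge\exp_{2^{k+2}}(q\cdot k!)$ has indices $i<j<n$ with $\gamma_i=\gamma_j$ and $\mathbf x_j\le\mathbf x_i$.*

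*Proof.* Call a run *sorted* if each colour determines an ordering of $P$ which lists the entries of all vectors of that colour in non-increasing order. We can make a run sorted by multiplying the number of colours by $k!$. Write $\mathbf x^{(s)}$ for the $s$th largest entry of $\mathbf x$, counted with multiplicity. Define $N_0(q)=q+1$ and
$$N_{r+1}(q)=g\cdot(m+1),\qquad\text{where }g=N_r(q)\text{ and }m=N_r\big((q+1)^{g+1}\big).$$

We prove the following claim by induction on $r\le k$.

> Every sorted run with at most $q$ colours and of length $n\ge N_r(q)$ has $i<j<n$ with $\gamma_i=\gamma_j$ and $\mathbf x_j^{(s)}\le\mathbf x_i^{(s)}$ for all $s\le r$.

For $r=k$ this gives $\mathbf x_j\le\mathbf x_i$, since the same ordering sorts both vectors.

The case $r=0$ is the pigeonhole principle. For the step from $r$ to $r+1$, call an index $t<n$ a *rise* if $\mathbf x_{t+1}^{(r+1)}>\mathbf x_t^{(r+1)}$.

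Suppose first that some $g$ consecutive indices contain no rise. They form a run of length $g$ along which the $(r+1)$st largest entry does not increase. The pair that the inductive assumption gives for this run is as required.

Otherwise, any $g$ consecutive indices contain a rise. Then there are at least $m+1$ rises, and the first ones $t_0<\dots<t_m$ satisfy $t_{l+1}-t_l\le g$. We form a new run $\mathbf x_{t_0},\dots,\mathbf x_{t_m}$. Its $l$th map is $f_{t_{l+1}-1}\circ\dots\circ f_{t_l}$, and its $l$th colour is the word $\gamma_{t_l}\gamma_{t_l+1}\cdots\gamma_{t_{l+1}}$.

The new maps are greedy. If two new colours are equal, then each factor of the later map is bounded by the corresponding factor of the earlier one. By monotonicity the same holds for the compositions. We thus have a sorted run of length $m$ with at most $(q+1)^{g+1}$ colours.

The inductive assumption yields rises $a<b<t_m$ with $\gamma_a=\gamma_b$, $\gamma_{a+1}=\gamma_{b+1}$, and $\mathbf x_b^{(s)}\le\mathbf x_a^{(s)}$ for all $s\le r$. Let $\theta=\mathbf x_b^{(r+1)}$. One ordering sorts both $\mathbf x_a$ and $\mathbf x_b$, so $\mathbf x_b\le\mathbf x_a\vee\theta$. Therefore
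$$\mathbf x_{b+1}=f_b(\mathbf x_b)\le f_a(\mathbf x_a\vee\theta)\le\mathbf x_{a+1}\vee\theta .$$
Since $b$ is a rise, the $r+1$ largest entries of $\mathbf x_{b+1}$ exceed $\theta$. Hence $\mathbf x_{b+1}^{(s)}\le\mathbf x_{a+1}^{(s)}$ for all $s\le r+1$. As $b+1\le t_m<n$, the pair $(a+1,b+1)$ proves the claim.

It remains to estimate $N_r$. We always have $N_r(q)\ge q+1\ge2$. Thus $(q+1)^{g+1}\le g^{g+1}\le\exp_2(g)$. Also $m>2^{g+1}$, so $g(m+1)\le m^2\le2^m$. Consequently, $N_r\le\exp_h$ implies $N_{r+1}\le\exp_{2h+3}$. From $N_0\le\exp_1$ we obtain $N_k\le\exp_{2^{k+2}-3}$. ∎

**Theorem 9.** *For a tree program with $k$ labels, over any $t$-norms, let*
$$d^*=\exp_{2^{k+2}}(|\Delta|\cdot k\cdot k!).$$
*Then $\Phi(\mathbf x)=\Phi_{d^*}(\mathbf x)$ for every input $\mathbf x$.*

*Proof.* Suppose towards a contradiction that $\Phi_{d+1}(\mathbf x_0)_{p_0}>\Phi_d(\mathbf x_0)_{p_0}$ for some $d\ge d^*$. We apply Lemma 7 $d$ times. This gives directions $\tau_i$, labels $p_i$, and vectors $\mathbf x_{i+1}=f_i(\mathbf x_i)$, where $f_i=\mathrm{down}_{\tau_i}\circ\Phi_{d-i}$. The degrees $v_i=\Phi_{d-i+1}(\mathbf x_i)_{p_i}$ satisfy
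$$v_i>\Phi_{d-i}(\mathbf x_i)_{p_i}\qquad\text{and}\qquad v_0\le v_1\le\dots\le v_d .$$
With the colours $(\tau_i,p_i)$ we obtain a run of length $d$, because $\Phi_{d-j}\le\Phi_{d-i}$ for $i<j$. Lemma 8 gives $i<j$ with $p_i=p_j$ and $\mathbf x_j\le\mathbf x_i$. Since $d-j+1\le d-i$, we get
$$v_j=\Phi_{d-j+1}(\mathbf x_j)_{p_j}\le\Phi_{d-i}(\mathbf x_i)_{p_i}<v_i,$$
which contradicts $v_i\le v_j$. ∎

The obstacle noted in [16] is that a truth-greedy chase can follow one infinite branch for ever. Theorem 9 says where to stop it.

**Theorem 10.** *Entailment for weakly frontier-guarded programs over arbitrary $t$-norms (with witnessed models if some $t$-norm is not left-continuous) is in Tower in the unit-cost model. It is also in Tower in the bit model, for each fixed finite set of $t$-norms that map rationals to rationals in polynomial time.*

*Proof.* We construct the tree program of Theorem 4. Both $k$ and $|\Delta|$ are at most exponential, so $d^*$ is bounded by a tower of elementary height. We instantiate the rules on the nodes of length at most $d^*$. This gives a finite ground program without existential variables, whose least model assigns $\Phi_{d^*}(\mathbf x)$ to the root.

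The truth-greedy chase computes this model and updates each atom at most once [16, Section 4]; see also [13]. It therefore runs in time polynomial in the size of the ground program, which is exponential in $d^*$. By Theorems 4 and 9, it remains to compare the degree of $G(\varepsilon)$ with $c$.

In the bit model, $m$ applications of the $t$-norms to numbers with $n\ge2$ bits give numbers with at most $n^{2^{O(m)}}$ bits. This adds only a constant to the height of the tower. ∎

## 5 Counting with Truth Degrees

We now prove the matching lower bound. We follow Stockmeyer's yardstick method [19], in which counters of one size are used to build exponentially larger ones. As in Lipton's construction [17], a counter is a pair of numbers with a fixed sum. The main new step is a way to verify tiny differences between degrees against the single threshold $\frac12$. It rests on a telescoping product. A different telescoping product drives the Tower lower bound for Petri nets in [9].

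### 5.1 Register Programs

A *register program* with threshold $c>0$ is a finite directed multigraph with distinct start and end vertices. It has finitely many registers, each with an initial degree. Each edge carries an assignment $x:=y\odot z$ or an instruction $\mathsf{check}\ x$. A path from the start to the end is *successful* if each $\mathsf{check}\ x$ on it finds $x\ge c$. The program *accepts* if it has a successful path.

Constants are registers that are never overwritten, and $x:=y$ abbreviates $x:=y\odot1$. Sequencing, nondeterministic choice, and repetition are expressed by the graph.

**Lemma 11.** *Let $\odot_1,\odot_2$ be continuous $t$-norms with $c\odot_2c=c$. Acceptance of register programs over $\odot_1,\odot_2$ with threshold $c$ reduces in polynomial time to Entailment with target value $c$, for either kind of program in Lemma 5. Each degree in the dataset is $1$ or an initial degree of a register.*

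*Proof.* We have $a\odot_2b\ge c$ if and only if $a\ge c$ and $b\ge c$. So we add a register $\mathit{ok}$ with initial degree $1$, and replace $\mathsf{check}\ x$ with $\mathit{ok}:=\mathit{ok}\odot_2x$. A path is successful if and only if it ends with $\mathit{ok}\ge c$.

We build a tree program whose directions are the edges. Its labels are the pairs $(v,x)$ of a vertex and a register, a label $t_\tau$ for each edge $\tau$, and a label $g$. An edge $\tau$ from $v$ to $v'$ carrying $x:=y\odot z$ contributes the rules
$$(v,y)(w)\odot(v,z)(w)\to t_\tau(w),\qquad t_\tau(w)\to(v',x)(w\tau),$$
and $(v,x')(w)\to(v',x')(w\tau)$ for each register $x'\ne x$. In every direction, up rules derive $g$ from $(\mathit{end},\mathit{ok})$ and from $g$. The input gives each $(\mathit{start},x)$ the initial degree of $x$, and is $0$ elsewhere.

We use induction on $w$. If $w$ is a path from the start to $v$, then the best degree of $(v,x)(w)$ is the content of $x$ after executing $w$. Otherwise it is $0$. Hence $\Phi(\mathbf x)_g\ge c$ if and only if the register program accepts, and Lemma 5 applies. ∎

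### 5.2 Tests and Counters

We use $\odot_1=\odot_{\text{Ł}}$, $\odot_2=\circledast$, and $c=\frac12$. Note that $\frac12\circledast\frac12=\frac12$. Define
$$T_1=1,\qquad T_{\ell+1}=(T_\ell+2)\,2^{T_\ell}-2,\qquad y_\ell=2^{-(T_\ell+2)},\qquad\theta_\ell=\frac{y_\ell}{1-y_\ell}.$$
Then $T_{\ell+1}\ge2^{T_\ell}$, so $T_{n+1}\ge\mathrm{tower}(n)$. Moreover, $y_{\ell+1}=y_\ell^{\,2^{T_\ell}}$.

On level $\ell$ we encode a natural number $m$ by the degree $\langle m\rangle_\ell=\varphi_\ell(2^{-m})$. We will need three identities, each immediate from the definitions:
$$\langle m\rangle_\ell\circledast\langle m'\rangle_\ell=\langle m+m'\rangle_\ell,\tag{1}$$
$$2^{-m}\ge\theta_\ell\iff m\le T_\ell+1,\tag{2}$$
$$\varphi_{\ell+1}(\delta)\odot_{\text{Ł}}\big(1-2^{-\ell-2}\big)=\varphi_\ell\Big(\frac{1+\delta}2\Big).\tag{3}$$
Identity (3) is where the two $t$-norms interact. A quantity $\delta$ obtained by multiplication on level $\ell+1$ becomes a summand on level $\ell$.

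For each $\ell\ge1$ we construct two macros, that is, fragments of register programs.

- $\mathsf{for}_\ell[Q]$, for a fragment $Q$. Its successful executions have the effect of exactly $T_\ell$ successive successful executions of $Q$, and any such sequence can occur.
- $\mathsf{test}_\ell(x)$. If $x$ holds $\varphi_\ell(\delta)$, it has a successful execution if and only if $\delta\ge\theta_\ell$. It leaves $x$ unchanged.

Each occurrence of a macro has its own auxiliary registers, which it initialises on entry. The specifications disregard these registers.

On level $1$ we have $T_1=1$ and $\theta_1=\frac17$. We let $\mathsf{for}_1[Q]$ be $Q$. We let $\mathsf{test}_1(x)$ be $s:=x\odot_{\text{Ł}}\frac{27}{28}$ followed by $\mathsf{check}\ s$. This is correct, since $s=\frac12+\frac\delta4-\frac1{28}$.

**Lemma 12.** *The macro $\mathsf{test}_{\ell+1}$ can be built from two copies of $\mathsf{for}_\ell$, one copy of $\mathsf{test}_\ell$, and a bounded number of assignments.*

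*Proof.* Write ${\downarrow}v$ for $v\odot_{\text{Ł}}(1-2^{-\ell-2})$, and let $T=T_\ell$ and $y=y_\ell$. We define $\mathsf{test}_{\ell+1}(x)$ as follows:
$$
\begin{aligned}
&z:=\langle2\rangle_{\ell+1};\quad\mathsf{for}_\ell\,[\,z:=z\circledast\langle1\rangle_{\ell+1}\,];\\
&s:=({\downarrow}x)\circledast\langle1\rangle_\ell;\\
&\mathsf{for}_\ell\,[\,s:=s\circledast({\downarrow}z);\ \ z:=z\circledast z\,];\\
&\mathsf{test}_\ell(s).
\end{aligned}
$$
Let $x=\varphi_{\ell+1}(\delta)$. After the first line, $z=\varphi_{\ell+1}(y)$ by (1). After the second line, $s=\varphi_\ell((1+\delta)/4)$ by (3). At the start of round $i=0,\dots,T-1$ of the second loop, $z=\varphi_{\ell+1}(y^{2^i})$. So the loop ends with $s=\varphi_\ell(\delta')$, where
$$\delta'=\frac{1+\delta}4\prod_{i=0}^{T-1}\frac{1+y^{2^i}}2=y\,(1+\delta)\,\frac{1-y^{2^T}}{1-y}=\theta_\ell\,(1+\delta)(1-y_{\ell+1}).$$
Here we used $2^{-(T+2)}=y$ and $(1-y)\prod_{i<T}(1+y^{2^i})=1-y^{2^T}$. The final test can succeed if and only if $(1+\delta)(1-y_{\ell+1})\ge1$, that is, if and only if $\delta\ge\theta_{\ell+1}$. ∎

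**Example 13.** For $\ell=1$ the macro computes $\delta'=\frac9{64}(1+\delta)$, which is at least $\frac17$ exactly if $\delta\ge\frac1{63}=\theta_2$. The next thresholds are $\theta_3=1/(2^{96}-1)$ and $\theta_4=1/(2^{96\cdot2^{94}}-1)$. The constants in $\mathsf{test}_\ell$, in contrast, have only $O(\ell)$ bits.

A *counter of level $\ell+1$* is a pair of registers holding $\langle i\rangle_{\ell+1}$ and $\langle j\rangle_{\ell+1}$ with $i+j=T_{\ell+1}$. Its value is $i$. A $t$-norm cannot increase a degree, so it cannot decrease an encoded number. We therefore update a counter by guessing a new one and comparing it with the old one.

**Lemma 14.** *From a bounded number of copies of $\mathsf{for}_\ell$ and $\mathsf{test}_{\ell+1}$, and a bounded number of assignments, one can build macros that initialise to zero, increment, decrement, and zero-test a counter of level $\ell+1$. An operation that would leave $\{0,\dots,T_{\ell+1}\}$ has no successful execution. Using one copy of $Q$ in addition, one can build $\mathsf{for}_{\ell+1}[Q]$.*

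*Proof.* Let $T=T_\ell$ and $T'=T_{\ell+1}$. We identify registers with the numbers they encode on level $\ell+1$. By (1) we can add these numbers. By (2), applying $\mathsf{test}_{\ell+1}$ to a sum $e$ implements the instruction $\mathsf{assert}\ e\le T'+1$.

Let $\mathsf{bump}$ be a nondeterministic choice between $i:=i+1$ and $j:=j+1$. We define $\mathsf{split}(i,j)$ as
$$i:=0;\quad j:=0;\quad\mathsf{for}_\ell[\mathsf{bump}];\quad\mathsf{for}_\ell[\,i:=i+i;\ j:=j+j;\ \mathsf{bump};\ \mathsf{bump}\,].$$
The outcomes of the first loop are all pairs with sum $T$. A round of the second loop turns the set of all pairs with sum $S$ into the set of all pairs with sum $2S+2$. So the outcomes of $\mathsf{split}$ are exactly the pairs with sum $(T+2)2^T-2=T'$.

Let $\mathsf{init}(i,j)$ be the variant of $\mathsf{split}(i,j)$ in which $\mathsf{bump}$ always increases $j$. Its only outcome is $(0,T')$.

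We define $\mathsf{inc}(i,j)$ as
$$\mathsf{split}(i',j');\quad\mathsf{assert}\ i'+j\le T'+1;\quad\mathsf{assert}\ j'+i+2\le T'+1;\quad i:=i';\quad j:=j'.$$
As $i+j=i'+j'=T'$, the first assertion says $i'\le i+1$ and the second says $i'\ge i+1$. Decrementing is $\mathsf{inc}(j,i)$.

The macro $\mathsf{zero}(i)$ is $\mathsf{init}(i',j')$ followed by $\mathsf{assert}\ i+j'+1\le T'+1$. It can succeed if and only if $i=0$.

Finally, $\mathsf{for}_{\ell+1}[Q]$ performs $\mathsf{init}(i,j)$ on a counter of its own. It then repeats $\mathsf{inc}(i,j);Q$ any number of times, and ends with $\mathsf{zero}(j)$. The last step can succeed if and only if there were exactly $T'$ repetitions. ∎

### 5.3 The Main Result

**Theorem 15.** *In the bit model, the following problems are Tower-complete, even with the target value fixed to $\frac12$:*

*(i) Entailment for guarded programs of arity at most two over $\odot_{\text{Ł}}$ and $\circledast$, in combined complexity;*

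*(ii) Entailment for the weakly guarded program $\Pi(\odot_{\text{Ł}},\circledast)$, in data complexity.*

*Proof.* Membership follows from Theorem 10. For hardness we use the following problem: given $n\ge1$ in unary and a deterministic Minsky machine whose counters start at zero and never exceed $\mathrm{tower}(n)$, decide whether the machine halts. It is Tower-hard by the usual simulation of Turing machines with counters [18, Sections 2.3.2 and 4.1].

We simulate the machine by a register program with counters of level $n+1$. The program first initialises the counters and then follows the instructions. A conditional instruction becomes a choice between a zero-test and a decrement, exactly one of which can succeed. The end vertex corresponds to the halting state. Since $T_{n+1}\ge\mathrm{tower}(n)$, no increment is blocked. Hence the register program accepts if and only if the machine halts.

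By Lemmas 12 and 14, each level multiplies the size of the macros by at most a constant. So the register program is $2^{O(n)}$ times larger than the machine, and its constants have $O(n)$ bits. Lemma 11 completes an elementary reduction to both problems. ∎

## 6 Standard $t$-Norms

We first show that Theorem 15 needs both of its $t$-norms. Neither of them is harmful alone, even in the presence of the minimum.

**Proposition 16.** *Let $\odot$ be one of $\odot_{\text{Ł}}$, $\odot_{\mathrm{prod}}$, and $\circledast$. In the bit model, Entailment for weakly frontier-guarded programs over $\odot$ and $\odot_{\min}$ is in 2ExpTime, and in ExpTime for data complexity.*

*Proof.* We may assume $c>0$. Let $e$ be the least degree with $e\ge c$ and $e\odot e=e$. In all three cases $a\odot e=\min\{a,e\}$ for every $a$. Put $h(a)=\min\{a,e\}$ if $a\ge c$, and $h(a)=0$ otherwise. Then $h$ is monotone, $h(a\odot b)=h(h(a)\odot h(b))$, and $h(a)\ge c$ if and only if $a\ge c$.

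Let $V$ be the least set that contains $0$ and the $h$-images of the degrees in $\mathcal D$, and is closed under $(a,b)\mapsto h(a\odot b)$. We can evaluate derivations in $V$, with this operation in place of $\odot$, without changing which of them reach $c$.

Let $n$ be the size of $\mathcal D$ and $c$. We claim that $V$ has at most exponentially many elements, each of at most exponential length.

- For $\odot_{\text{Ł}}$, all elements of $V$ are multiples of $1/M$, where $M$ is the product of the denominators in $\mathcal D$.
- For $\odot_{\mathrm{prod}}$, a non-zero element is a product of degrees of $\mathcal D$ and is at least $c\ge2^{-n}$. Each degree below $1$ is at most $1-2^{-n}$, so it occurs in the product at most $n2^n$ times.
- For $\circledast$ and $c<1$, all non-zero elements lie in the interval $(\varphi_\ell(0),\varphi_\ell(1)]$ that contains $c$. The previous argument applies after rescaling. For $c=1$ we have $V\subseteq\{0,1\}$.

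Take the tree program of Theorem 4, with $k$ labels. The proof of Lemma 3 remains valid over $V$. We tabulate $\Phi_0:V^P\to V^P$ by closing under the local rules. We then compute the table of $\Phi_{d+1}$ from that of $\Phi_d$ by iterating (a)–(c). The tables increase with $d$, so they become constant after at most $k|V|^{k+1}$ rounds.

The total time is polynomial in $|V|^k$, the length of the elements of $V$, and the size of the tree program. The bounds follow, as $k$ is at most exponential in general and polynomial for fixed $\Pi$. ∎

This proof depends on the number of bits in the degrees. The bounds in [16] do not, since they count operations on arbitrary degrees. For guarded programs, no elementary bound of that kind can be reached with arithmetic and comparisons, even over two of the most common $t$-norms.

Call a deterministic algorithm *algebraic* if it accesses degrees only through $+,-,\times,\div$ and comparisons, possibly using real constants. A chase over the minimum and the product is algebraic.

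**Theorem 17.** *For every $n\ge1$, every algebraic algorithm deciding Entailment for $\Pi(\odot_{\mathrm{prod}},\odot_{\min})$ on real degrees performs at least $\mathrm{tower}(n-1)$ operations on some instance with $2^{O(n)}$ facts. The same holds for guarded programs of arity at most two over these two $t$-norms, on instances with $2^{O(n)}$ rules and facts.*

*Proof.* Let $T=T_{n+1}$ and $c=2^{-(T+1)}$. On every level $\ell\le n+1$ we now encode $m$ by $2^{-m}$, so that the product adds encoded numbers. We let $\mathsf{test}_\ell(x)$ check the product of $x$ with the constant $2^{T_\ell-T}$. On $x=2^{-m}$ it succeeds if and only if $m\le T_\ell+1$. These are the only properties of the encoding and of the tests used in Lemma 14, so we obtain $\mathsf{for}_{n+1}$, of size $2^{O(n)}$.

For $\alpha,\beta\in(0,1)$ consider the register program
$$s:=\beta;\quad\mathsf{for}_{n+1}[\,s:=s\cdot\alpha\,];\quad\mathsf{check}\ s .$$
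Lemma 11 turns it into instances that differ only in the two degrees $\alpha$ and $\beta$. The answer is positive if and only if $\alpha^T\beta\ge c$.

We conclude with a standard degree argument. Suppose that an algorithm uses at most $m$ operations on each of these instances. It then unfolds into a finite decision tree. Each comparison tests the sign of a rational function of $\alpha$ and $\beta$, whose numerator and denominator have degree at most $2^m$.

Away from the zeros of those numerators and denominators that are not identically zero, the answer is locally constant. So one of them vanishes at infinitely many points of the curve $\alpha^T\beta=c$. The polynomial $\alpha^T\beta-c$ is irreducible, and therefore divides it. Hence $2^m>T\ge\mathrm{tower}(n)$. ∎

The instances in this proof contain degrees of non-elementary bit length, so Theorem 17 does not conflict with Proposition 16.

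## 7 Discussion and Future Work

**Summary.** Guardedness keeps entailment in $t$-Datalog$^\exists$ decidable, given access to the $t$-norms and, if they are not left-continuous, with witnessed models. It does not preserve the classical complexity. Two fixed continuous $t$-norms make entailment Tower-complete, in combined complexity for guarded programs and in data complexity for a weakly guarded one. In the unit-cost model, no choice of $t$-norms takes it beyond Tower.

**Discussion.** The depth in Theorem 9 cannot be replaced by an elementary function, even for the minimum and the product. Otherwise the chase of Theorem 10 would contradict Theorem 17.

Our upper bound also covers the $K$-satisfaction of [16] for $0<K<1$. To see this, add a nullary fact $W$ with degree $K$. Then replace each rule $\phi\to\psi$ having frontier $\mathbf y$ with the rules $\phi\to R(\mathbf y)$ and $R(\mathbf y)\odot_{\text{Ł}}W\to\psi$, for a fresh predicate $R$. This reduces $K$-entailment to the case $K=1$ and keeps the program weakly frontier-guarded.

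**Future Work.** Both lower bounds use two $t$-norms, and Proposition 16 treats only three particular ones. We do not know whether entailment is elementary in the unit-cost model for every single $t$-norm. Theorem 15 also uses infinitely many summands of $\circledast$, one for each level, which leaves open the case of a fixed set of finite ordinal sums in the bit model. Finally, for warded programs we have proved only an upper bound on combined complexity. Wardedness forbids the repeated joins on nulls that our registers rely on, so a much better bound may hold there.

## References

[1] J.-F. Baget, M. Leclère, M.-L. Mugnier, and E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence*, 175(9–10):1620–1654, 2011.

[2] J.-F. Baget, M.-L. Mugnier, S. Rudolph, and M. Thomazo. Walking the complexity lines for generalized guarded existential rules. In *Proceedings of IJCAI*, 2011.

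[3] G. Berger, G. Gottlob, A. Pieris, and E. Sallinger. The space-efficient core of Vadalog. *ACM Transactions on Database Systems*, 47(1):1:1–1:46, 2022.

[4] S. Borgwardt, M. Cerami, and R. Peñaloza. The complexity of fuzzy $\mathcal{EL}$ under the Łukasiewicz t-norm. *International Journal of Approximate Reasoning*, 91, 2017.

[5] S. Borgwardt, F. Distel, and R. Peñaloza. The limits of decidability in fuzzy description logics with general concept inclusions. *Artificial Intelligence*, 218:23–55, 2015.

[6] C. Bourgaux, A. Ozaki, and R. Peñaloza. Semiring provenance for lightweight description logics. arXiv:2310.16472, 2023.

[7] A. Calì, G. Gottlob, and M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *Journal of Artificial Intelligence Research*, 48:115–174, 2013.

[8] J. Chomicki and T. Imieliński. Finite representation of infinite query answers. *ACM Transactions on Database Systems*, 18(2):181–223, 1993.

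[9] W. Czerwiński, S. Lasota, R. Lazić, J. Leroux, and F. Mazowiecki. The reachability problem for Petri nets is not elementary. In *Proceedings of STOC*, 2019.

[10] G. Gottlob, S. Rudolph, and M. Šimkus. Expressiveness of guarded existential rule languages. In *Proceedings of PODS*, 2014.

[11] P. Hájek. Making fuzzy description logic more general. *Fuzzy Sets and Systems*, 154(1):1–15, 2005.

[12] E. P. Klement, R. Mesiar, and E. Pap. *Triangular Norms*, volume 8 of *Trends in Logic*. Springer, 2000.

[13] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

[14] J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Transactions of the American Mathematical Society*, 95:210–225, 1960.

[15] M. Lanzinger, S. Sferrazza, and G. Gottlob. MV-Datalog+-: Effective rule-based reasoning with uncertain observations. arXiv:2202.01718, 2022.

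[16] M. Lanzinger, S. Sferrazza, P. A. Wałęga, and G. Gottlob. Fuzzy Datalog$^\exists$ over arbitrary t-norms. In *Proceedings of LPAR*, pages 426–444, 2024.

[17] R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

[18] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8(1), 2016. arXiv:1312.5686.

[19] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
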